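# A Short Proof of the Approximation Guarantee for Robust Network Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tati, Silvestri, He and La Porta select probing paths under link failures with a greedy algorithm, RoMe. Their main guarantee is that, for positive additive costs and exact evaluation of the objective, RoMe attains a fraction $1-1/\sqrt e$ of the largest expected rank affordable within a budget. They obtain this from a cited theorem on submodular maximization. The original argument for that constant has a gap, and the correct proofs known to us pass through an auxiliary optimization problem. We give a short, self-contained proof for every non-decreasing submodular function that vanishes on the empty set. The distance to the optimum decays at rate $1$ until one optimal path is rejected, and at rate $1/2$ until a second is rejected. The amounts spent at these two moments sum to more than the budget, which gives the constant. For completeness, we also derive the same authors' regret bound by a standard bandit argument, assuming a linearly independent optimum, a positive availability gap and exact maximization.**

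## I. INTRODUCTION

Network tomography infers the state of links from measurements along end-to-end paths. For additive metrics, each path supplies one linear equation, and the rank of these equations measures the information collected. A link failure removes every equation that involves the link. An operator with a limited probing budget should therefore choose paths whose rank stays high after failures.

Tati et al. [1] formulate this task as the maximization of *expected rank* under a budget. Their algorithm, RoMe, selects paths greedily by marginal gain per unit cost and compares the result with the best single path. We take its approximation ratio of $1-1/\sqrt e\approx0.393$ [1, Theorems 5 and 6] as the main theorem of their paper.

The treatment in [1] proves submodularity and leaves the analysis of the greedy algorithm to a citation [2]. That analysis is the difficult part. The constant goes back to Khuller, Moss and Naor [3], whose proof has a gap found by Zhang et al. [4]. Tang et al. [5] gave a correct proof, the simplest earlier one that we know. They collect inequalities satisfied by a run and then bound the minimum of a nonlinear program. Later analyses obtain larger constants with computer assistance [6], [7].

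This paper makes the following contributions:

- We prove the ratio $1-1/\sqrt e$ directly, for all non-decreasing submodular $f$ with $f(\emptyset)=0$, all positive additive costs and all tie-breaking rules. The proof needs no auxiliary program and no continuous extension. Its only analytic tools are $1-x\le e^{-x}$ and $e<25/9$.
- We show that the same proof gives $1-e^{-\alpha/2}$ when each greedy choice has at least $\alpha$ times the best gain per unit cost and the other steps are exact.
- As a supplement, we give a complete proof of the regret bound [1, Theorem 10], for a linearly independent optimum, a positive availability gap and exact maximization. This part uses a known method [8], [9]. Our claim of a new, simpler proof concerns the approximation ratio only.

Section II describes the obstacle, and Section III fixes the model. Sections IV and V treat known and unknown failure distributions. Section VI compares our proof with earlier ones, Section VII discusses related work, and Section VIII concludes. All proofs appear in full in the appendix.

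## II. GREEDY SELECTION AMIDST REJECTIONS

### A. Background on the greedy analysis

Scale the budget and the optimal value to $1$, and call $1$ minus the current value the *gap*. The classical greedy estimate says that the gap is at most $e^{-s}$ after an amount $s$ has been spent. It is tempting to conclude that spending half of the budget yields the ratio $1-e^{-1/2}$.

However, the estimate compares each greedy choice with all the missing optimal paths. It applies only until one of those paths is rejected for lack of budget. This is the problem with the argument in [3], as explained in [5, Section 6.2].

### B. Impact of an early rejection

Consider a budget of $10$ and the four disjoint single-link paths of Table I. The expected rank of a set is then the sum of its availabilities.

| Path | $q_1$ | $q_2$ | $q_3$ | $q_4$ |
|---|---|---|---|---|
| Cost | 1 | 3 | 7 | 2 |
| Availability | 0.70 | 0.36 | 0.70 | 0.10 |

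TABLE I: An instance with an early rejection

The optimum is $\{q_1,q_3,q_4\}$, of value $1.5$, and no single path reaches half of this value. The greedy rule accepts $q_1$ and $q_2$, rejects $q_3$, and accepts $q_4$. It spends $60\%$ of the budget, but the classical estimate covers only the first $40\%$. A proof must therefore account for the progress made after the first rejection.

## III. PROBLEM FORMULATION

### A. Expected Rank

Let $E$ be the set of links and $R_M$ the finite set of candidate paths. We identify a path with its incidence vector in $\mathbb R^E$, and write $r(R)$ for the dimension of the span of $R\subseteq R_M$. A failure vector $v\in\{0,1\}^E$ is drawn from a distribution $\mathbb P$. Failures of different links may be correlated. Let $R_v$ consist of the paths in $R$ that contain no failed link.

**Definition 1** (Expected rank [1]). *For $R\subseteq R_M$, let*
$$ER(R)=\sum_{v\in\{0,1\}^E}\mathbb P(v)\,r(R_v).$$

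### B. Problem Statement

Each path $q$ has a cost $c(q)>0$, and $c(R)=\sum_{q\in R}c(q)$. Given a budget $B>0$, a set $R$ is *feasible* if $c(R)\le B$. The task is to find a feasible set of maximum expected rank.

## IV. OPTIMIZATION WITH A KNOWN FAILURE DISTRIBUTION

### A. The RoMe Algorithm

For a set function $f$, write $f(q\mid S)=f(S\cup\{q\})-f(S)$.

**Definition 2.** *A function $f:2^{R_M}\to\mathbb R$ is non-decreasing and submodular if $f(q\mid S)\ge f(q\mid T)\ge0$ for all $S\subseteq T\subseteq R_M$ and $q\in R_M$.*

The following fact is due to [1]. We reprove it in the appendix.

**Lemma 3.** *For every failure distribution, $ER$ is non-decreasing and submodular, and $ER(\emptyset)=0$.*

Algorithm 1 is RoMe, written for a general objective $f$. Ties are broken arbitrarily.

> **Algorithm 1: RoMe [1]**
>
> 1. Let $\bar R$ be a feasible singleton of maximum value, or $\emptyset$ if there is none. Set $S=\emptyset$.
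> 2. While some path is unexamined, examine such a path $q$ of maximum *weight* $f(q\mid S)/c(q)$. If $c(S)+c(q)\le B$, *accept* $q$ by adding it to $S$. Otherwise, *reject* it.
> 3. Return whichever of $S$ and $\bar R$ has the larger value.

### B. The Approximation Guarantee

**Theorem 4.** *Let $f$ be non-decreasing and submodular with $f(\emptyset)=0$, and let the costs be positive and additive. Algorithm 1 returns a feasible set of value at least*
$$\Bigl(1-\frac1{\sqrt e}\Bigr)\max_{c(R)\le B}f(R).$$
*In particular, this holds for $f=ER$ under any failure distribution.*

The idea is as follows. Scale the budget and the optimum to $1$, and suppose that the guarantee fails. Then at least two optimal paths are rejected. Let $s$ and $t$ be the amounts spent when the first two are rejected. These two paths fit in the budget together, so $s+t>1$.

The gap decays at rate at least $1$ before the first rejection, and at rate at least $1/2$ between the two. The total exponent is therefore at least
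$$s+\frac{t-s}{2}=\frac{s+t}{2}>\frac12,$$
which is a contradiction. Thus an earlier first rejection is always compensated by a longer second phase. The complete proof is in the appendix.

### C. Approximate Greedy Choices

The argument tolerates inexact selection.

**Corollary 5.** *Assume the hypotheses of Theorem 4, and let $0<\alpha\le1$. Suppose that step 2 always examines a path whose weight is at least $\alpha$ times the maximum among unexamined paths, and that steps 1 and 3 are exact. Then the approximation ratio is at least $1-e^{-\alpha/2}$.*

Like the guarantee in [1], these statements concern the true objective. They make no claim about the heuristic of [1, Section IV-C], which replaces $ER$ by an upper bound.

## V. OPTIMIZATION WITH AN UNKNOWN FAILURE DISTRIBUTION

This section is independent of Section IV.

### A. The LSR Algorithm

Let $R_M=\{q_1,\dots,q_N\}$. The vector of path availabilities is i.i.d. across epochs, with unknown mean $\theta$. In each epoch, the learner probes a maximal feasible set, called an *action*, and observes which of its paths are available. Every path is assumed to lie in some action, and $L$ is the largest size of an action.

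Following [1], let $ER(R;\theta)$ be the expected rank when each $q_i$ is available independently with probability $\theta_i$. Let $R^*$ be an action maximizing it. Define
$$\Delta=\max_R\bigl(ER(R^*;\theta)-ER(R;\theta)\bigr),\qquad
\delta=\sum_{q_i\in R^*}\theta_i-\max_{R\text{ suboptimal}}\ \sum_{q_i\in R}\theta_i,$$
where $R$ ranges over actions. The *regret* $\mathfrak R(n)$ is the expected sum of $ER(R^*;\theta)-ER(R;\theta)$ over the actions played in the first $n$ epochs. We assume that a suboptimal action exists, since otherwise the regret is zero. In particular, $N\ge2$.

The algorithm LSR [1] uses its first $N$ epochs to observe every path. After $t\ge N$ epochs, let $\mu_i$ be the number of observations of $q_i$, let $\hat\theta_i$ be their mean, and put
$$C_i=\sqrt{(L+1)\log t/\mu_i},\qquad U_i=\hat\theta_i+C_i.$$
Logarithms are natural. In epoch $t+1$, LSR plays an action maximizing a score $F(R;U)$, which [1] writes as $ER(R;U)$.

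Since $U_i$ may exceed $1$, this score requires a convention. We allow any $F$ that satisfies, for all $u\ge0$,
$$F(R;u)\le\sum_{q_i\in R}u_i\ \text{ for all }R,\qquad
F(R;u)\ge\sum_{q_i\in R}\min(u_i,1)\ \text{ for linearly independent }R.\tag{1}$$
This covers the expected rank with probabilities truncated at $1$, as well as the surrogate in [1, Eq. (11)]. The proof in [1] uses the first inequality together with equality on independent sets, and these imply (1).

### B. Performance Analysis

**Theorem 6.** *Suppose that $R^*$ is linearly independent, that $\delta>0$, and that LSR exactly maximizes a score satisfying (1). Then, for every $n\ge1$,*
$$\mathfrak R(n)\le\Delta N\left[\Bigl(\frac{2L}{\delta}\Bigr)^2(L+1)\log n+1+\frac1N\right].$$

This implies [1, Theorem 10], which has $\pi^4L/45$ in place of $1/N$. We do not address the extension to approximate maximization mentioned in a footnote of [1].

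## VI. COMPARISON WITH EARLIER PROOFS

Table II lists analyses that apply to Algorithm 1. The earlier direct arguments stop below $1-1/\sqrt e$, and so do not give Theorem 4. Those that reach it first construct a relaxation and then analyze that relaxation separately.

| Analysis | Ratio | Method |
|---|---|---|
| Jiang et al. [10, Lemma 3] | $1/3$ | Direct |
| Wolsey [11] | $0.357$ | Direct |
| Cohen and Katzir [12] | $0.387$ | Direct |
| Tang et al. [5, Section 6.2] | $1-1/\sqrt e$ | Greedy bounds for $f$ and a residual function, then a nonlinear program |
| Tang et al. [5, Section 3] | $0.405$ | Continuous extension and a seven-variable program |
| Feldman et al. [6] | $0.427$ | Numerically evaluated relaxation |
| Baliga et al. [7] | $\approx0.42944$, tight | Relaxation, interval arithmetic and branch-and-bound |
| **Theorem 4** | $1-1/\sqrt e$ | **Direct** |

TABLE II: Analyses of the greedy algorithm with a singleton comparison

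The simplification comes from measuring the same gap in both phases. After the first rejection, it is natural to compare with the optimum minus the rejected path. That changes both the target value and the rate, and leaves several parameters to optimize. We keep the target and absorb the rejected path into the fixed rate $1/2$. The exponent then depends only on $s+t$, which the budget constraint bounds immediately. The larger constants of [5]–[7] do not follow from our argument.

## VII. RELATED WORK

Tati et al. [1] introduced the expected rank model, RoMe and LSR. They also prove NP-hardness, and optimality for unit costs under a linear independence constraint. We do not revisit those two results.

Nemhauser, Wolsey and Fisher [13] developed the geometric decay argument for greedy submodular maximization, and Wolsey [11] treated budgets. Tang et al. [5] are closest to our work. In particular, their proof of the ratio $0.405$ already singles out the first two rejected optimal elements. Our inequality (2), which sets rejected elements aside, is a form of [6, Lemma 4]; see also [7, Lemma 5]. What we add is the half-rate estimate and its combination with $s+t>1$, which to our knowledge have not appeared before.

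Kulik, Schwartz and Shachnai [14] showed that the ratio of Algorithm 1 for general submodular functions is at most $0.42945$. Baliga, Xie and Byju [7] determined it exactly.

The regret analysis in [1] adapts that of Gai, Krishnamachari and Jain [15]. Our proof of Theorem 6 keeps the comparison with a linear reward from [1]. It then follows Chen, Wang and Yuan [8] and Kveton et al. [9] in charging suboptimal actions to rarely observed elements.

## VIII. CONCLUSION

With positive additive costs and exact evaluation, the $1-1/\sqrt e$ guarantee of RoMe follows from one greedy inequality, applied before and after the first rejection of an optimal path. The proof covers every non-decreasing submodular objective that vanishes on the empty set, and it relies on no external approximation theorem.

## REFERENCES

[1] S. Tati, S. Silvestri, T. He, and T. La Porta, "Robust network tomography in the presence of failures," *IEEE ICDCS*, 2014.

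[2] A. Krause and C. Guestrin, "A note on the budgeted maximization of submodular functions," Carnegie Mellon University, Tech. Rep., 2005.

[3] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, no. 1, pp. 39–45, 1999.

[4] P. Zhang, Z. Bao, Y. Li, G. Li, Y. Zhang, and Z. Peng, "Trajectory-driven influential billboard placement," *ACM KDD*, 2018.

[5] J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan, "Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, no. 1, art. 8, 2021.

[6] M. Feldman, Z. Nutov, and E. Shoham, "Practical budgeted submodular maximization," arXiv:2007.04937, 2020.

[7] K. Baliga, A. Xie, and A. Byju, "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$," arXiv:2611.13575, 2026.

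[8] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," *ICML*, 2013.

[9] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[10] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen, "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization," arXiv:2612.21633, 2026.

[11] L. A. Wolsey, "Maximising real-valued submodular functions: Primal and dual heuristics for location problems," *Mathematics of Operations Research*, vol. 7, no. 3, pp. 410–425, 1982.

[12] R. Cohen and L. Katzir, "The generalized maximum coverage problem," *Information Processing Letters*, vol. 108, no. 1, pp. 15–22, 2008.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

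[14] A. Kulik, R. Schwartz, and H. Shachnai, "A refined analysis of submodular greedy," arXiv:2102.12879, 2021.

[15] Y. Gai, B. Krishnamachari, and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," *IEEE/ACM Transactions on Networking*, vol. 20, no. 5, pp. 1466–1478, 2012.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

## APPENDIX

**Lemma 3.** *For every failure distribution, $ER$ is non-decreasing and submodular, and $ER(\emptyset)=0$.*

*Proof:* The gain $ER(q\mid S)$ is the probability that $q$ survives and lies outside the span of $S_v$. It is nonnegative, and this event can only shrink as $S$ grows. The empty set has rank $0$. ∎

**Theorem 4.** *For non-decreasing submodular $f$ with $f(\emptyset)=0$ and positive additive costs, Algorithm 1 returns a feasible set of value at least $1-1/\sqrt e$ times the optimum. In particular, this holds for $f=ER$.*

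*Proof:* The output is feasible by construction. Let $O$ be an optimal set. We may assume $f(O)>0$ and scale so that $f(O)=B=1$. Suppose that the returned value $m$ is less than $1-e^{-1/2}$. Then, throughout the run, the gap $g=1-f(S)$ and every $q\in O$ satisfy
$$g\ge1-m>e^{-1/2}>\tfrac35,\qquad f(q\mid S)\le f(\{q\})\le m<\tfrac25.$$

At any moment, let $D$ be the set of paths of $O$ rejected so far. Let $w\ge0$ be the largest weight of an unexamined path, with $w=0$ if none remains. The paths of $O\setminus(S\cup D)$ are unexamined and have total cost at most $1-c(D)$. By monotonicity and submodularity,
$$g\le f(S\cup O)-f(S)\le\sum_{q\in O\setminus S}f(q\mid S)\le|D|\,m+\bigl(1-c(D)\bigr)w.\tag{2}$$
Moreover, if $w\ge\lambda g$ and the next path $q$ is accepted, then the new gap is
$$g-w\,c(q)\le g\,\bigl(1-\lambda c(q)\bigr)\le g\,e^{-\lambda c(q)}.\tag{3}$$

At the end of the run, $w=0$ and $g>m$, so (2) forces $|D|\ge2$. Let $a$ and $b$ be the first two paths of $O$ to be rejected, and let $s\le t$ be the values of $c(S)$ at those moments. Since $s>1-c(a)$, $t>1-c(b)$ and $c(a)+c(b)\le1$, we have $s+t>1$.

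*Until $a$ is rejected,* $D=\emptyset$, and (2) gives $w\ge g$. The gap starts at $1$, so by (3) it is at most $e^{-s}$ when $a$ is rejected. As the gap always exceeds $e^{-1/2}$, it follows that $1-c(a)<s<\frac12$.

*From then until $b$ is rejected,* $D=\{a\}$, and (2) gives $g\le m+w/2$. Since $m<\frac25<\frac34g$, we get $w\ge g/2$. By (3), the gap when $b$ is rejected is at most
$$e^{-s}\,e^{-(t-s)/2}=e^{-(s+t)/2}<e^{-1/2},$$
a contradiction. The statement for $ER$ follows from Lemma 3. ∎

**Corollary 5.** *Under the hypotheses of Theorem 4, with $\alpha$-approximate choices in step 2 and exact steps 1 and 3, the ratio is at least $1-e^{-\alpha/2}$.*

*Proof:* Repeat the preceding proof, supposing that $m<1-e^{-\alpha/2}$. Then $g>e^{-\alpha/2}>\frac35$ and $m<\frac25$. Inequality (2) and the bound $s+t>1$ are unchanged, while the factor in (3) becomes $e^{-\alpha\lambda c(q)}$. The gap at the first rejection is at most $e^{-\alpha s}$, so again $s<\frac12$, and $w\ge g/2$ between the two rejections. The gap at the second rejection is thus at most $e^{-\alpha(s+t)/2}<e^{-\alpha/2}$, a contradiction. ∎

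**Theorem 6.** *If $R^*$ is linearly independent, $\delta>0$, and LSR exactly maximizes a score satisfying (1), then $\mathfrak R(n)\le\Delta(N\ell+N+1)$, where $\ell=(2L/\delta)^2(L+1)\log n$.*

*Proof:* We use Hoeffding's inequality [16]: the mean of $k$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $x>0$ with probability at most $2e^{-2kx^2}$. Each action depends only on earlier epochs, so the successive observations of a fixed path form an initial segment of an i.i.d. Bernoulli sequence.

For $t\ge N$, call epoch $t+1$ *inaccurate* if $|\hat\theta_i-\theta_i|>C_i$ for some $i$ at its start. A union bound over the $N$ paths and the $t$ possible values of $\mu_i$ shows that this has probability at most $2Nt\cdot t^{-2(L+1)}\le2Nt^{-3}$. Since $N\ge2$, the expected number of inaccurate epochs is at most
$$2N\sum_{t\ge N}t^{-3}\le2N\Bigl(\frac1{N^3}+\frac1{2N^2}\Bigr)\le1.$$

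Now consider an epoch $t+1\le n$, with $t\ge N$, that is not inaccurate and in which a suboptimal action $R$ is played. Then $\theta_i\le U_i\le\theta_i+2C_i$ for all $i$. By (1) and the choice of $R$,
$$\sum_{q_i\in R^*}\theta_i\le F(R^*;U)\le F(R;U)\le\sum_{q_i\in R}(\theta_i+2C_i).$$
Hence some $q_i\in R$ has $C_i\ge\delta/(2L)$, which implies $1\le\mu_i\le\ell$. Charge the epoch to the pair $(i,\mu_i)$. Playing $R$ increases $\mu_i$, so no pair is charged twice, and there are at most $N\ell$ such epochs.

Including the $N$ initial epochs, the expected number of suboptimal actions is at most $N\ell+N+1$. Each contributes at most $\Delta$ to the regret. ∎
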